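\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LRU}{\mathrm{LRU}}
\newcommand{\FIX}{\mathrm{FIX}}
\newcommand{\SUB}{\mathrm{SUB}}
\newcommand{\Lon}{L_{\mathrm{on}}}
\newcommand{\Loff}{L_{\mathrm{off}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Test-Time Training Competes with the Optimal Cache}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online Test-Time Training (TTT) takes one gradient step per video frame, and has been observed to beat offline training on the whole video.
The usual explanation is that a model of limited capacity should spend that capacity on the present.
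We prove that plain gradient descent does so nearly optimally, whatever the order and length of the video.
For a linear model with $N$ weights and independent random features, its expected error is at most a constant times the misses of the best \emph{clairvoyant} cache with $(1-\varepsilon)N$ slots.
It is also at least a constant times the misses of a least-recently-used cache with $(1+\varepsilon)N$ slots.
The learner uses no weight decay, projection, reset or replay.
No learner with $N/5$ bits of state does better by more than a constant factor, even if it knows the order of the video in advance.
Offline training, in contrast, behaves like a cache whose contents never change.
We also obtain a bias-variance trade-off with upper and lower bounds on every video, for every learning rate up to one.
The main tool is a new comparison between gradient descent in an arbitrary order and ridge regression.
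\end{abstract}

\section{Introduction}

A deployed model meets more of the world than its weights can hold.
If it keeps training, then each new thing it learns damages something it knew, and the update rule decides what is lost.
Gradient descent was not designed to make this decision.
It keeps no record of what it has stored or when that was last useful.

Yet in experiments it decides well.
\citet{wang} run TTT along a video with one gradient step per frame, never resetting the weights.
This online procedure beats offline TTT, which trains on all frames of the same video in advance.
They call the advantage \emph{locality}, and motivate it by limited capacity.
They also separate two kinds of memory: \emph{implicit} memory in the weights, and \emph{explicit} memory in a buffer.
Their theorem, however, is an upper bound for training to convergence on a window.
Capacity, implicit memory and the offline model do not appear in it.

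This paper asks how good implicit memory is.
We compare it with an explicit memory of the most favorable kind: a buffer that sees the entire video beforehand, and always evicts the right entry.

For a linear model with random features, the two are equivalent up to constants.
\textbf{On every video, $N$ weights trained by gradient descent act as an optimally managed cache with about $N$ slots.}
The video may be arbitrarily long, may contain far more than $N$ distinct patterns, and may revisit them in any order.
The number of slots is sharp.
The competitive ratio is finite against $N-5$ slots and infinite against $N-1$.

This equivalence tells us what locality is.
Online TTT is a cache that can change its contents, and offline TTT is a cache that cannot.
The error of the first is governed by how soon patterns recur, and the error of the second by how often they occur.
\textbf{Locality in TTT is thus locality of reference}, as studied in computer systems \citep{denning}.
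Table~\ref{tab} summarizes the correspondence.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Learner} & \textbf{Error on a given video} & \textbf{Result}\\
\midrule
Online TTT, $N$ weights & misses of the best cache of size about $N$ & Theorem~\ref{main}\\
Any learner with $B$ bits & at least the misses of the best cache of size $2B$ & Theorem~\ref{bits}\\
Offline TTT, $N$ weights & misses of the best fixed cache of size about $N$ & Theorem~\ref{offline}\\
Online TTT, rate $1/k$, noise $\sigma^2$ & best cache cost at price $k$ per load, plus $\sigma^2T/k$ & Theorem~\ref{tradeoff}\\
\bottomrule
\end{tabular}
\caption{\small Expected total error over $T$ frames, up to constant factors in the error and in the cache size.}
\label{tab}
\end{table}

Two things stand in the way of a proof.
Once a pattern recurs, the weights depend on its features, so calculations that assume fresh data fail.
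And when about $N$ patterns recur many times, the weights grow very large, so regret bounds that assume bounded weights fail too.
We handle both with one lemma.
In any order and with any repetitions, gradient descent forgets its initialization at least as fast as ridge regression on the same number of distinct patterns.
With fewer than $N$ patterns, the lemma gives our upper bound.
With more than $N$, it gives our lower bound.

\section{Related Work}

\subsection{Continual Learning}

\citet{sutton} showed through examples that a small model which tracks a temporally coherent world can beat the best fixed model.
Our results characterize this effect on every sequence, within one model class.

The update we study is the classical rule of \citet{kaczmarz} and \citet{widrow}.
\citet{evron} and \citet{swartworth} bound its forgetting when one weight vector fits all tasks, so that capacity never runs out.
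\citet{lin} allow conflicting tasks, but draw fresh features for each.
The theory of palimpsest memories \citep{amit} also studies overload, with a stream of fresh patterns.
We allow overload and arbitrary recurrence together.

The closest upper bounds are those for tracking a changing predictor.
\citet{herbster} keep the weights bounded by projection, and \citet{cavallanti} use shrinkage or evict stored examples.
In these works forgetting is built into the algorithm, and the comparator pays for its path length.
Our main theorem concerns the unmodified update, compares it with a cache, and has a converse on every sequence.
Theorem~\ref{correlated} does use projection, and its proof adapts the argument of \citet{herbster}.

Several of our tools are borrowed.
Cutting a sequence into phases is standard in paging \citep{sleator,karlin}.
The energy identities in Appendix~\ref{app-lemmas} are standard in adaptive filtering \citep{hassibi}.
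Bounding the displacement of a product of projections by its loss of energy is an idea used by \citet{sakai}.
Our comparison lemma resembles the censoring inequality of \citet{peres} in spirit, since extra updates cannot slow forgetting.

\subsection{Test-Time Training}

TTT with self-supervision was proposed by \citet{sun20}.
For videos, \citet{wang} bound the excess loss by $(k^2\beta^2\eta^2+\sigma^2/k)/(2\alpha)$.
Here $k$ is the window size, $\eta$ the distance between adjacent frames, and $\sigma^2$ the gradient noise, while $\alpha$ and $\beta$ measure strong convexity and smoothness.
\citet{zhou} give minimax bounds on the time needed to recover from a shift.

The closest work on capacity is \citet{hubotter}.
They study concepts stored in superposition, and show that fitting the labeled neighbors of a test point can succeed where a global model fails.
Their learner starts again at each test point.
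Ours carries one set of weights through the video, and must free its own capacity.

When TTT is used as a sequence layer \citep{sun24}, its simplest form is the delta rule \citep{schlag}, to which forget gates are often added \citep{yang}.
A recent preprint (arXiv:2612.43991) studies how long this memory keeps a fact under independent later updates.
We know of no earlier competitive analysis of the rule against a cache.

\section{Background: Caching}
\label{background}

Let $i_1,\dots,i_T$ be a sequence of requests for items.
A cache with $h$ slots is a sequence of sets $C_0=\emptyset,C_1,\dots,C_T$ with $|C_t|\le h$.
It pays $1$ for a request it does not hold, and a price $k\ge1$ for each item it loads.
The best cost in hindsight is
\[
\OPT_{h,k}=\min_{C_1,\dots,C_T}\ \sum_{t=1}^T\Big(\mathbf 1\{i_t\notin C_t\}+k\,|C_t\setminus C_{t-1}|\Big).
\]
We write $\OPT_h=\OPT_{h,1}$.
This is at most the number of misses of any eviction policy, including the clairvoyant policy of \citet{belady}.

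The \emph{reuse distance} $D_t$ is the number of distinct items requested strictly between time $t$ and the previous request for $i_t$.
For a first request, $D_t=\infty$.
The least-recently-used policy with $h$ slots misses exactly when $D_t\ge h$ \citep{mattson}.
We denote its number of misses by $\LRU_h$.
\citet{sleator} proved that this policy with $N$ slots is $N/(N-h+1)$-competitive against Belady's policy with $h\le N$ slots.
Theorem~\ref{main} is a counterpart of their result for gradient descent.

Finally, let $n_1\ge n_2\ge\cdots$ count the requests for each item.
The best cache that is filled in advance and never changes has $\FIX_h=\sum_{j>h}n_j$ misses.

\section{Test-Time Training with Limited Capacity}
\label{setting}

\subsection{Frames and Patterns}

A \emph{pattern} is a piece of content that may recur in the video.
Pattern $i$ has a feature vector $\phi_i\in\R^N$ and a value $y_i\in\{-1,1\}$.
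One can think of $\phi_i$ as computed from the visible patches, and of $y_i$ as what the pre-trained model gets wrong about the masked ones.
The values are arbitrary and fixed.
The features are independent and uniform on the unit sphere, as in standard models of superposition.
There is no limit on the number of patterns.
We assume $N\ge16$ throughout.

Frame $t$ is a distribution $\mu_t$ over patterns, chosen independently of the features.
A random mask selects one pattern $i_t\sim\mu_t$, whose value is observed with noise $\xi_t$.
The $\xi_t$ are independent of each other and of everything else, with mean zero and variance $\sigma^2$.
The main and self-supervised losses are
\[
\ell_m^{\,t}(\theta)=\tfrac12\,\E_{i\sim\mu_t}\big(y_i-\ip{\theta}{\phi_i}\big)^2,
\qquad
\ell_s^{\,t}(\theta)=\tfrac12\big(y_{i_t}+\xi_t-\ip{\theta}{\phi_{i_t}}\big)^2 .
\]
The self-supervised gradient is therefore unbiased for the main gradient, as \citet{wang} also assume.

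\subsection{Online and Offline Training}

\textbf{Online TTT} starts at $\theta_0=0$ and takes one gradient step per frame, with learning rate $\gamma\in(0,1]$:
\begin{equation}
\label{update}
e_t=y_{i_t}-\ip{\theta_{t-1}}{\phi_{i_t}},
\qquad
\theta_t=\theta_{t-1}+\gamma\,(e_t+\xi_t)\,\phi_{i_t}.
\end{equation}
Its only memory is $\theta_t$.
Its error is $\Lon=\E\sum_{t=1}^T e_t^2$.

\textbf{Offline TTT} fits one model to the whole video.
We give it noiseless values and exact optimization, and score it on its own training data:
\[
\Loff=\E\min_{\theta\in\R^N}\sum_{t=1}^T\big(y_{i_t}-\ip{\theta}{\phi_{i_t}}\big)^2 .
\]

These expectations are over features and noise.
All our theorems hold for each fixed sequence $i_1,\dots,i_T$, which we also read as a sequence of cache requests.
Averaging $\Lon$ over the masks gives $2\,\E\sum_t\ell_m^{\,t}(\theta_{t-1})$, so the theorems describe the main task as well.
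If the prediction is made after the step, the averaged error is at most four times as large, plus $2\gamma^2\sigma^2T$.
This follows from \eqref{update} and $(a+b)^2\le2a^2+2b^2$.

\section{Results}

In this section $\gamma=1$ and $\sigma=0$.
Section~\ref{analysis} treats other learning rates and noise.

\subsection{Implicit versus Explicit Memory}

\begin{theorem}
\label{main}
Online TTT with $N$ weights has the following properties.
\begin{enumerate}
\item[(a)] For every sequence and every $h\le N-5$,
\[
\Lon\le 304\Big(\frac{N}{N-h-4}\Big)^{4}\,\OPT_h .
\]
\item[(b)] For every sequence and every $H\ge N+2$,
\[
\Lon\ \ge \sum_{t:\,D_t\ge N+2}\Big(1-\frac{N}{D_t-1}\Big)\ \ge\ \Big(1-\frac{N}{H-1}\Big)\LRU_H .
\]
\item[(c)] For $1\le h\le N-2$, the supremum of $\Lon/\OPT_h$ over sequences is at least
\[
\frac{(N-1)(N-2)}{(N-h)(N-h-1)} .
\]
For $h\ge N-1$ it is infinite.
\end{enumerate}
\end{theorem}

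Appendix~\ref{app-main} contains the proof.
For fixed $\varepsilon\in(0,1)$ and large $N$, parts (a) and (b) read
\[
\Omega(\varepsilon)\cdot\OPT_{(1+\varepsilon)N}\ \le\ \Lon\ \le\ O(\varepsilon^{-4})\cdot\OPT_{(1-\varepsilon)N}.
\]
There is no additive term and no dependence on $T$.
The learner has no parameter to tune, so (a) holds for all $h$ at once.

\paragraph{Idea of the proof.}
Cut the video into phases, each with fewer than $N$ distinct patterns.
The weights enter a phase in a state that depends on the whole past, and we make no attempt to describe that state.
Instead we show that, from any state, the weights cannot move far during the phase without a proportionate amount of error.
An energy identity then bounds the total error by the sum of these proportionality constants, each of which depends on one phase only.
For the lower bound, we show that carrying a value past more than $N$ other patterns either loses the value or causes errors on those patterns.
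Both statements concern the singular values of a product of random projections with repetitions.
Lemma~\ref{compare} reduces them to inverse Wishart moments, which blow up at exactly the interpolation threshold $N$.

\paragraph{Remark on assumptions.}
Part (a) fails for general features.
If each $\phi_i$ is a random coordinate vector, then \eqref{update} is a hash table.
Two patterns with opposite values collide with probability $1/N$.
Alternating between them gives $\Lon=\Omega(T/N)$, while $\OPT_2=2$.
Dense features let the weights resolve such conflicts.

\subsection{Other Learners}

A cache stores values one at a time, and a learner might hope to gain by compressing them jointly.
Consider any learner that predicts $y_{i_t}$, then observes it, and carries at most $B$ bits from one step to the next.
It may use unlimited computation and randomness.
It may also read all features and the entire request sequence at no cost in memory.

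\begin{theorem}
\label{bits}
Let the values be independent uniform signs, and let $B\ge1$ be an integer.
On every sequence, every such learner has expected total squared error at least $\frac14\OPT_{2B}$.
\end{theorem}

Appendix~\ref{app-bits} contains the proof.
Together with Theorem~\ref{main}(a), it shows that online TTT is within an absolute constant factor of every learner with $B\le N/5$ bits.
This holds on each video separately, even for a learner designed for that video's order.
It covers any combination of gates, resets and replay buffers that fits in $B$ bits.
Note that the comparison counts real weights on one side and bits on the other.

\subsection{Correlated Patterns}

So far, the mixture of patterns may change gradually, but distinct patterns have independent features.
If the features themselves move gradually, the plain update can fail.
Let $\phi_t=(\cos\eta t,\sin\eta t)$ for a small $\eta>0$, and let every value be $1$.
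Write $\theta_t=\phi_t+s_t(-\sin\eta t,\cos\eta t)$.
Then $s_{t+1}=s_t\cos\eta-\sin\eta$, so $s_t\to-\cot(\eta/2)$.
The next prediction, $\cos\eta+s_t\sin\eta$, tends to $-1$ however slow the motion is.

For Gaussian features with arbitrary correlations, a bound on the norm of the weights restores a cache guarantee.
Let $\psi_1,\dots,\psi_T$ be any unit vectors in $\R^p$, for any $p$.
Put $\phi_t=G\psi_t/\sqrt N$ and $y_t=\ip{g}{\psi_t}$, where $G\in\R^{N\times p}$ and $g\in\R^p$ have independent standard normal entries.
A cache now holds a subspace $V_t\subseteq\R^p$ of dimension at most $h$, with $V_0=\{0\}$.
It pays for the part of $\psi_t$ that it lacks, and for each direction it loads:
\[
\SUB_h=\min_{V_1,\dots,V_T}\ \sum_{t=1}^T\Big(\dist(\psi_t,V_t)^2+\dim(V_{t-1}+V_t)-\dim V_{t-1}\Big).
\]

\begin{theorem}
\label{correlated}
Run \eqref{update} on these $\phi_t,y_t$ with learning rate $1/\max(1,\|\phi_t\|^2)$, projecting onto the ball of radius $2\sqrt N$ after each step.
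There are absolute constants $C,c>0$ such that
\[
\E\sum_{t=1}^Te_t^2\le C\,\SUB_{\lfloor N/4\rfloor}+CTe^{-cN}.
\]
\end{theorem}

Appendix~\ref{app-correlated} contains the proof.
If $\|\psi_{t+1}-\psi_t\|\le\eta$, a single slot reloaded every $k$ frames gives $\SUB_1\le1+T(k^2\eta^2+1/k)$.
A bound of the form found by \citet{wang} thus corresponds to one particular cache.
Theorem~\ref{correlated} competes with all of them.

\section{Analysis on Locality}
\label{analysis}

We return to independent features and the plain update \eqref{update}.

\subsection{Online versus Offline}

\begin{theorem}
\label{offline}
For every sequence and every $h\le N-2$,
\[
\FIX_N\ \le\ \Loff\ \le\ \frac{N-1}{N-h-1}\,\FIX_h .
\]
\end{theorem}

Appendix~\ref{app-offline} contains the proof.
Comparing with Theorem~\ref{main}, still for $\gamma=1$ and $\sigma=0$, gives three consequences.

\paragraph{Size of the advantage.}
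Since $\OPT_h\le\FIX_h+h$, online TTT is never worse than a constant times the offline error of a model half its size, plus $O(N)$.
In the other direction there is no bound.
Let a camera pan so that frame $t$ is uniform on the $w$ patterns that follow pattern $\lfloor\nu t\rfloor$, where $0<\nu\le1$.
Caching the visible patterns takes at most $w+\nu T$ loads.
With $N\ge2w+8$, the online error per frame is therefore $O(\nu+w/T)$.
Each pattern is visible in at most $w/\nu+1$ frames.
So the offline error per frame is at least $1-N(w/\nu+1)/T$, which tends to the error of predicting zero.

\paragraph{Scaling.}
Theorem~\ref{main} gives $\frac12\LRU_{2N+1}\le\Lon\le C\,\LRU_{\lfloor N/2\rfloor}$.
The scaling curve of online TTT is thus the tail of the reuse distances, while that of offline TTT is the tail of the frequencies.
If these tails decay as $N^{-b}$ and $N^{-a}$ over a range of sizes, so do the two errors.
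When $b>a$, the relative advantage of online TTT grows with the size of the model throughout that range.

\paragraph{Shuffling.}
Replace the requests by $T$ independent draws from their empirical distribution.
Each draw is independent of the current weights, so the expected online error is at least the offline error of the original sequence.
The advantage disappears, in line with the shuffling experiment of \citet{wang}.

\subsection{Learning Rate and Noise}

\paragraph{Problem statement.}
With noisy values, the learner should average several observations of each pattern.
A learning rate $\gamma=1/k$ averages roughly $k$ of them, so $k$ plays the role of a window size.
What does a given $k$ cost on a given video?

\begin{theorem}
\label{tradeoff}
There is an absolute integer constant $C$ with the following property.
For every sequence, every $\gamma=1/k\in(0,1]$ and every $h\le N-5$, we have $\Lon=\mathrm{Bias}+\mathrm{Var}$, where
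\[
\frac1C\,\OPT_{CN,\,k}\ \le\ \mathrm{Bias}\ \le\ 304\Big(\frac{N}{N-h-4}\Big)^4\OPT_{h,k},
\qquad
\frac{\sigma^2(T-Nk)}{2k-1}\ \le\ \mathrm{Var}\ \le\ \frac{\sigma^2T}{2k-1}.
\]
\end{theorem}

Appendix~\ref{app-tradeoff} contains the proof.

\paragraph{Bias-variance trade-off.}
On a long video, the variance per frame is $\sigma^2/(2k-1)$ regardless of content.
The bias is the cost of the best cache that pays $k$ per load.
Such a cache ignores a pattern unless it will be used about $k$ times before eviction.
Gradient descent matches this cost without counting uses.
As $k$ grows, the benchmark moves from the clairvoyant cache toward a fixed one, that is, from online toward offline TTT.
For the panning camera, the long-run error per frame is $O(k\nu+\sigma^2/k)$, and this bound is smallest near $k=\max(1,\sigma/\sqrt\nu)$.

\section{Discussion}

\paragraph{Continual learning.}
Interference is usually treated as damage that replay should repair.
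In our setting, interference is the eviction policy, and it is within a constant of the best one.
This depends on scoring the learner on the present frame only.
If it were tested on the entire past, Theorem~\ref{offline} would apply instead.

\paragraph{Sequence modeling.}
Let each value be a unit vector and let $\theta$ be a matrix.
Then \eqref{update} is the delta rule with keys $\phi_i$.
Equation~\eqref{split} below shows that the expected error is the same as for scalar values, so Theorem~\ref{main} holds unchanged.
With random keys of dimension $N$, the ungated delta rule therefore competes with every eviction policy for a key-value cache of $(1-\varepsilon)N$ entries.

\paragraph{Limitations.}
Our model is linear in the adapted weights, and the video does not react to the features.
We assume unbiased self-supervised gradients, so we do not explain why reconstruction helps segmentation.
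The constants are not optimized.
We also leave a gap in the competitive ratio against $(1-\varepsilon)N$ slots, which lies between the orders $\varepsilon^{-2}$ and $\varepsilon^{-4}$.

\appendix

\section{Comparison with Ridge Regression}
\label{app-lemmas}

\paragraph{Notations.}
Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are listed in decreasing order.
For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.
We write $S_D=\sum_{j=1}^D\zeta_j\zeta_j^\top$, where the $\zeta_j$ are independent and uniform on the unit sphere of $\R^N$.
Inverses of $S_D$ are taken on its range.

\paragraph{Random signs.}
Let $\sigma=0$.
Replacing $(\phi_i,y_i)$ by $(-\phi_i,-y_i)$ changes neither the weights nor the squared errors.
Since $\phi_i$ is symmetric, we may therefore take the values to be independent uniform signs, independent of the features.
Let \emph{run $i$} be the run of \eqref{update} with $y_i=1$ and all other values $0$, and let $e_t^{(i)}$ be its errors.
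By linearity $e_t=\sum_iy_ie_t^{(i)}$, so
\begin{equation}
\label{split}
\E\sum_te_t^2=\sum_i\E\sum_t\big(e_t^{(i)}\big)^2 .
\end{equation}

\paragraph{Energy identities.}
For $\sigma=0$ and any real values, expanding \eqref{update} gives
\begin{align}
\|\theta_t\|^2-\|\theta_{t-1}\|^2&=2\gamma\,y_{i_t}e_t-\gamma(2-\gamma)e_t^2,\label{energy1}\\
\|\theta_{t-1}-u\|^2-\|\theta_t-u\|^2&=\gamma(2-\gamma)e_t^2\qquad\text{whenever }\ip{u}{\phi_{i_t}}=y_{i_t}.\label{energy2}
\end{align}

Over a stretch of requests with $\gamma=1$, the final weights depend on the initial ones through a product $\Pi$ of projections.
For ridge regression on $D$ patterns, with unit penalty centered at the initial weights, the corresponding matrix is $(I+S_D)^{-1}$.
The next lemma compares the two.

\begin{lemma}
\label{compare}
Fix a sequence $j_1,\dots,j_n$ with $D$ distinct entries, and let
$\Pi=(I-\phi_{j_n}\phi_{j_n}^\top)\cdots(I-\phi_{j_1}\phi_{j_1}^\top)$.
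There is a coupling of $\Pi$ and $S_D$ under which
\[
\lambda_r(\Pi\Pi^\top)\le\lambda_r\big((I+S_D)^{-1}\big)\qquad\text{for all }r=1,\dots,N.
\]
\end{lemma}

\begin{proof}[Proof of lemma]
We begin with a deterministic claim.
If $0\prec Y\preceq I$, $\zeta$ is a unit vector and $A=I-\zeta\zeta^\top$, then
\begin{equation}
\label{onestep}
\lambda_r(AYA)\le\lambda_r\big((Y^{-1}+\zeta\zeta^\top)^{-1}\big)\qquad\text{for all }r.
\end{equation}
Put $Y'=AYA$ and $x=\lambda_r(Y')\le1$.
We may assume $x>0$.
The span $U$ of the top $r$ eigenvectors of $Y'$ is then orthogonal to $\zeta$.
For $w\in U$, let $v=Yw$.
We have the orthogonal decomposition $v=Y'w+\ip{\zeta}{v}\zeta$.
Also $v^\top Y^{-1}v=w^\top Y'w\le\|Y'w\|^2/x$.
Hence
\[
v^\top(Y^{-1}+\zeta\zeta^\top)v\le\frac{\|Y'w\|^2}{x}+\ip{\zeta}{v}^2\le\frac{\|v\|^2}{x}.
\]
These vectors $v$ form a space of dimension $r$.
By the min-max principle, the $r$th smallest eigenvalue of $Y^{-1}+\zeta\zeta^\top$ is at most $1/x$.
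This proves \eqref{onestep}.

We now build the coupling one factor at a time.
Let $X=\Pi\Pi^\top$ for the product so far, which involves $d$ distinct patterns.
Suppose we have constructed $\zeta_1,\dots,\zeta_d$ from their features, with $\lambda_r(X)\le\lambda_r(Y)$ for all $r$, where $Y=(I+S_d)^{-1}$.
At the start, $X=Y=I$.
The next factor $P=I-\phi\phi^\top$ replaces $X$ by $PXP$.

If its pattern has appeared before, we keep $Y$.
The matrix $PXP$ has the same eigenvalues as $X^{1/2}PX^{1/2}\preceq X$, so the inequalities persist.

If its pattern is new, then $\phi$ is independent of the earlier features.
Matching the ordered eigenvectors of $X$ and $Y$ gives an orthogonal $Q$, a measurable function of the earlier features, with $X\preceq Q^\top YQ$.
Set $\zeta_{d+1}=Q\phi$.
It is uniform on the sphere and independent of the earlier features.
With $A=I-\zeta_{d+1}\zeta_{d+1}^\top$, we have $PXP\preceq Q^\top AYAQ$.
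By \eqref{onestep}, $\lambda_r(PXP)\le\lambda_r((I+S_{d+1})^{-1})$ for all $r$.
\end{proof}

\begin{lemma}
\label{moments}
If $D\le N-4$, then $\E\|S_D^{-1}\|_F^2\le D\big(\frac{N}{N-D-3}\big)^3$.
If $D\ge N+2$, then $\E\tr S_D^{-1}\le\frac{N^2}{D-N-1}$.
\end{lemma}

\begin{proof}[Proof of lemma]
For an $a\times b$ standard Gaussian matrix $G$, the inverse Wishart moments \citep{rosen} are
\[
\E\tr(GG^\top)^{-1}=\frac{a}{b-a-1},\qquad
\E\tr(GG^\top)^{-2}=\frac{a(b-1)}{(b-a)(b-a-1)(b-a-3)},
\]
for $b\ge a+2$ and $b\ge a+4$ respectively.
Let $W=\sum_jR_j\zeta_j\zeta_j^\top$ with independent $R_j\sim\chi^2_N$.
Its nonzero eigenvalues are distributed as those of $GG^\top$ with $a=\min(D,N)$ and $b=\max(D,N)$.
It has the same range as $S_D$, and $\E[W\mid\zeta_1,\dots,\zeta_D]=NS_D$.
For $q=1,2$, the map $M\mapsto\tr M^{-q}$ is convex on positive definite operators on that range.
Jensen's inequality gives $\E\tr S_D^{-q}\le N^q\,\E\tr W^{-q}$, and both bounds follow.
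\end{proof}

\begin{lemma}
\label{norm}
Let $u$ be the minimum-norm vector that fits $d\le N-2$ given patterns.
Then $\E\|u\|^2=d(N-2)/(N-d-1)$.
\end{lemma}

\begin{proof}[Proof of lemma]
Averaged over signs, $\|u\|^2$ is the trace of the inverse Gram matrix.
Its $i$th diagonal entry is the inverse squared distance from $\phi_i$ to the span of the other $d-1$ features.
This has the law of $1+\chi^2_{d-1}/\chi^2_{N-d+1}$, with independent numerator and denominator.
Its mean is $(N-2)/(N-d-1)$.
\end{proof}

\section{Proof of Theorem \ref{main}}
\label{app-main}

\begin{proof}[Proof of part (a)]
Fix an integer $K$ with $h<K\le N-4$.
From left to right, cut the sequence into maximal intervals with at most $K$ distinct patterns, called phases.
Let $K_p$ be the number of patterns in phase $p$.
Then $K_p=K$ except possibly in the last phase.

\emph{Step 1: the cost of a cache.}
Any cache with $h$ slots pays at least $K_1$ in the first phase, and at least $(K_p-h)_+$ in phase $p$.
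If there are $P\ge2$ phases, the first and last together satisfy
\[
\frac{K+K_P}{K+(K_P-h)_+}\le\frac{K+h}{K}\le\frac{K}{K-h}.
\]
Each remaining phase has ratio $K/(K-h)$.
Hence, for any number of phases,
\begin{equation}
\label{phases}
\sum_pK_p\le\frac{K}{K-h}\,\OPT_h .
\end{equation}

\emph{Step 2: one phase, from an arbitrary state.}
Let $V$ be the span of the features in phase $p$, which has dimension $K_p$ almost surely.
Let $u\in V$ fit all patterns of the phase.
Let $\Pi$ be the product of its projections, in the order of Lemma~\ref{compare}.
Both $\Pi$ and $\Pi^\top$ preserve $V$ and act as the identity on $V^\perp$.

So $V^\perp$ accounts for the top $N-K_p$ eigenvalues of $\Pi^\top\Pi$.
By Lemma~\ref{compare}, its eigenvalues on $V$ are at most the numbers $1/(1+s_r)$, where the $s_r$ are the nonzero eigenvalues of a coupled copy of $S_{K_p}$.
Therefore
\[
J=\big((I-\Pi^\top\Pi)|_V\big)^{-1}
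\]
exists, and its ordered eigenvalues are at most the ordered numbers $1+1/s_r$.

Let $\theta$ and $\theta'$ be the weights before and after the phase, and let $L_p$ be the sum of $e_t^2$ over it.
Put $a=\theta-u$, and let $a_V$ be its projection onto $V$.
Then $\theta'=u+\Pi a$.
By \eqref{energy2}, $L_p=\|a\|^2-\|\Pi a\|^2=a_V^\top J^{-1}a_V$.
By Cauchy--Schwarz,
\begin{equation}
\label{onephase}
L_p+\|\theta'\|^2-\|\theta\|^2=2\ip{u}{(\Pi-I)a_V}\le2\sqrt{X_pL_p},
\qquad
X_p:=u^\top(I-\Pi)J(I-\Pi)^\top u .
\end{equation}
The quantity $X_p$ does not involve $\theta$.

\emph{Step 3: summing over phases.}
The norms in \eqref{onephase} telescope, and $\theta_0=0$.
Hence $\sum_pL_p\le2(\sum_pX_p)^{1/2}(\sum_pL_p)^{1/2}$.
Almost surely, then,
\begin{equation}
\label{sum}
\sum_pL_p\le4\sum_pX_p .
\end{equation}

\emph{Step 4: the mean of $X_p$.}
Let $S=\sum_i\phi_i\phi_i^\top$, summed over the distinct patterns of the phase and viewed as an operator on $V$.
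Averaging over signs turns $uu^\top$ into $S^{-1}$.
Since $\|I-\Pi\|\le2$, the average of $X_p$ over signs is
\[
\tr\big(J(I-\Pi)^\top S^{-1}(I-\Pi)\big)\le4\|J\|_F\|S^{-1}\|_F .
\]
Put $\kappa=(N/(N-K-3))^3\ge1$.
Lemma~\ref{moments} gives $\E\|S^{-1}\|_F^2\le\kappa K_p$.
With the eigenvalue bound in Step 2, it also gives $(\E\|J\|_F^2)^{1/2}\le\sqrt{K_p}+\sqrt{\kappa K_p}\le2\sqrt{\kappa K_p}$.
By Cauchy--Schwarz, $\E X_p\le8\kappa K_p$.
Combining this with \eqref{phases} and \eqref{sum},
\[
\Lon\le32\Big(\frac{N}{N-K-3}\Big)^3\frac{K}{K-h}\,\OPT_h .
\]
Finally, let $\Delta=N-h-4\ge1$ and $K=h+\lceil\Delta/4\rceil$.
Then $K\le N-4$, $K-h\ge\Delta/4$ and $N-K-3\ge3\Delta/4$.
The bound follows because $32\cdot(4/3)^3\cdot4<304$.
\end{proof}

\begin{proof}[Proof of part (b)]
We use \eqref{split}.
Consider a request for pattern $i$ at time $t$.
Let $s$ be the time of the previous request for $i$, or $0$ if there is none.
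Charge to $t$ the quantity $c_t=\sum_{s<\tau\le t}(e^{(i)}_\tau)^2$.
No term of \eqref{split} is charged twice, so $\Lon\ge\sum_t\E c_t$.
For a first request, the weights of run $i$ are still zero, so $c_t=1$.

Now suppose $N+2\le D_t<\infty$.
Let $\theta$ be the weights of run $i$ at time $s$.
Let $\Pi$ be the product of the projections strictly between $s$ and $t$.
All values requested there are $0$ in run $i$, so \eqref{energy2} with $u=0$ gives
\[
c_t=\theta^\top(I-\Pi^\top\Pi)\theta+\big(1-\ip{\phi_i}{\Pi\theta}\big)^2 .
\]
By Lemma~\ref{compare}, $J=(I-\Pi^\top\Pi)^{-1}$ exists on all of $\R^N$, and $\E\tr(J-I)\le\E\tr S_{D_t}^{-1}$.
Put $q=\phi_i^\top\Pi J\Pi^\top\phi_i$.
By Cauchy--Schwarz,
\[
1=\big(1-\ip{\phi_i}{\Pi\theta}\big)+\ip{J^{1/2}\Pi^\top\phi_i}{J^{-1/2}\theta}\le\sqrt{(1+q)\,c_t}.
\]
This holds however $\theta$ depends on the features.
The matrix $\Pi$ is independent of $\phi_i$, and $\tr(\Pi J\Pi^\top)=\tr(J-I)$.
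So Lemma~\ref{moments} gives $\E q\le N/(D_t-N-1)$.
By Jensen's inequality, $\E c_t\ge1/(1+\E q)\ge1-N/(D_t-1)$.
This proves the first inequality.
The second follows by keeping only the terms with $D_t\ge H$.
\end{proof}

\begin{proof}[Proof of part (c)]
Let $h\le N-1$.
In stage $j=1,\dots,m$, cycle $n$ times through the patterns $j,\dots,j+h-1$.
Then $\OPT_h\le m+h-1$ for all $n$.
By Step 2 above, one cycle is a strict contraction on the span of its features.
As $n\to\infty$, each stage therefore projects the weights onto the set of vectors that fit its patterns.
By \eqref{energy2}, its error tends to the squared length of that move.

Consider this limiting process at a stage $j\ge2$.
Let $V$ be the span of the $h-1$ features kept from the previous stage, and let $u\in V$ fit those patterns.
The incoming weights are $u+z$ with $z\perp V$.
The new feature is independent of $V$, $u$ and $z$.
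Write it as $v+w$ with $v\in V$ and $w\perp V$, and let $y$ be its value.
The squared move is $(y-\ip uv-\ip zw)^2/\|w\|^2$.
Averaging over the signs of $v$ and $w$ bounds its mean below by
\[
\E\frac{1+\ip uv^2}{\|w\|^2}=\frac{N-2+\E\|u\|^2}{N-h-1}=\frac{(N-1)(N-2)}{(N-h)(N-h-1)}
\]
when $h\le N-2$.
The first equality comes from writing the feature as a normalized Gaussian vector, and the second from Lemma~\ref{norm}.
When $h=N-1$, the space $V^\perp$ has dimension $2$, so $\E\|w\|^{-2}=\infty$.
Apply Fatou's lemma in $n$, then let $m\to\infty$.
Larger $h$ can only decrease $\OPT_h$.
\end{proof}

\section{Proof of Theorem \ref{bits}}
\label{app-bits}

\begin{proof}[Proof of theorem]
Condition on the features and the learner's randomness.
Cut the sequence into phases as in Appendix~\ref{app-main}, now with $K=2B$.
Emptying the cache at each boundary and loading on demand gives $\OPT_K\le\sum_pK_p$.

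Take a phase with $K$ patterns, and list their values $y_1,\dots,y_K$ in order of first request.
Let $Z$ be the learner's state when the phase begins.
Its first prediction of $y_j$ in the phase is a function of $Z,y_1,\dots,y_{j-1}$.
Let $\pi_j$ be the conditional probability of $y_j=1$ given these variables.
The mean squared error of that prediction is at least $\E\,4\pi_j(1-\pi_j)$.

The binary entropy in bits satisfies the standard bound $H_2(\pi)^2\le4\pi(1-\pi)$.
By the chain rule, $\sum_j\E H_2(\pi_j)\ge K-B$.
By Cauchy--Schwarz, the expected error in the phase is at least $(K-B)^2/K=K/4$.

In the first phase the state is independent of the values, so the expected error is at least $K_1$.
This settles the case of one phase.
With $P\ge2$ phases, the total is at least $K+(P-2)K/4\ge PK/4\ge\frac14\OPT_K$.
\end{proof}

\section{Proof of Theorem \ref{correlated}}
\label{app-correlated}

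\begin{proof}[Proof of theorem]
Let $\gamma_t$ be the learning rate, so $\gamma_t\le1$ and $\gamma_t\|\phi_t\|^2\le1$.
For $u$ in the ball, put $v_t=y_t-\ip{u}{\phi_t}$.
Projection does not increase the distance to $u$, so
\begin{equation}
\label{tracking}
\|\theta_{t-1}-u\|^2-\|\theta_t-u\|^2\ge\gamma_t(e_t^2-2e_tv_t)\ge\tfrac12\gamma_te_t^2-2v_t^2 .
\end{equation}

Let $h=\lfloor N/4\rfloor$.
Fix an optimal sequence $V_t$, and let $\Lambda$ be the number of directions it loads.
Cut time into maximal intervals on which $V=\sum_tV_t$ has dimension at most $2h$.
If $[s,t]$ is such an interval and is not the last, more than $h$ directions are loaded during $(s,t+1]$.
So at most $\Lambda/h$ intervals follow the first.
In the first, $\dim V\le\Lambda$.

Fix an interval with $\dim V=m\le N/2$.
Let $\hat u$ be the minimum-norm vector with $\ip{\hat u}{G\psi}/\sqrt N=\ip g\psi$ for all $\psi\in V$.
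Then $\|\hat u\|^2$ has the law of $N\chi^2_m/\chi^2_{N-m+1}$, with independent numerator and denominator.
Its mean is at most $3m$, and it exceeds $4N$ with probability at most $Ce^{-cN}$.
Take $u=\hat u$ if $\|\hat u\|^2\le4N$, and $u=0$ otherwise.

The vector $\hat u$ depends only on the restrictions of $G$ and $g$ to $V$, which are independent of their restrictions to $V^\perp$.
When $\|\hat u\|^2\le4N$, the conditional second moment of $v_t$ is therefore
$(1+\|u\|^2/N)\dist(\psi_t,V)^2\le5\dist(\psi_t,V_t)^2$.
Otherwise $v_t=y_t$, and by Cauchy--Schwarz this case contributes at most $Ce^{-cN}$ to $\E v_t^2$, after adjusting the constants.

Sum \eqref{tracking} over each interval.
The initial squared distance is $\|u\|^2$ in the first interval and at most $16N$ in the others.
We obtain
\[
\E\sum_t\gamma_te_t^2\le6\Lambda+\frac{32N}{h}\Lambda+20\sum_t\dist(\psi_t,V_t)^2+CTe^{-cN}.
\]
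Finally, $e_t^2\le2\gamma_te_t^2$ unless $\|\phi_t\|^2>2$.
That event has probability at most $e^{-cN}$, and $e_t^2\le2y_t^2+8N\|\phi_t\|^2$ always.
By Cauchy--Schwarz, these times add another term of the form $CTe^{-cN}$.
\end{proof}

\section{Proof of Theorem \ref{offline}}
\label{app-offline}

\begin{proof}[Proof of theorem]
Number the patterns so that pattern $i$ has $n_i$ requests.
The sign argument of Appendix~\ref{app-lemmas} applies to $\Loff$ too.
Let $P$ be the orthogonal projection onto the column space of the matrix with rows $\sqrt{n_i}\,\phi_i^\top$.
The offline error is $\|(I-P)z\|^2$, where $z_i=\sqrt{n_i}\,y_i$.
Its average over signs is $\sum_in_i(1-P_{ii})$.
Since $0\le P_{ii}\le1$ and $\sum_iP_{ii}\le N$, this is at least $\FIX_N$.

For the upper bound, let $u$ be the minimum-norm fit to the $h$ most frequent patterns, or to all of them if there are fewer.
Every other feature is independent of $u$.
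By Lemma~\ref{norm}, each request for another pattern has mean squared error $1+\E\|u\|^2/N\le(N-1)/(N-h-1)$.
\end{proof}

\section{Proof of Theorem \ref{tradeoff}}
\label{app-tradeoff}

By linearity, the weights are the sum of a run with no noise and a run with all values zero.
Given the features, the second run has mean zero.
So $\Lon$ is the sum of the errors of the two runs, which we call $\mathrm{Bias}$ and $\mathrm{Var}$.

\begin{proof}[Proof of the variance bounds]
In the run with zero values,
$\E\|\theta_t\|^2-\E\|\theta_{t-1}\|^2=\gamma^2\sigma^2-\gamma(2-\gamma)\E e_t^2$.
Summing over $t$,
\[
\mathrm{Var}=\frac{\gamma^2\sigma^2T-\E\|\theta_T\|^2}{\gamma(2-\gamma)} .
\]
Given the features, the covariance of the weights evolves by
$\Sigma\mapsto(I-\gamma\phi\phi^\top)\Sigma(I-\gamma\phi\phi^\top)+\gamma^2\sigma^2\phi\phi^\top$.
This map preserves the semidefinite order and fixes $\frac{\gamma\sigma^2}{2-\gamma}I$.
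Hence $0\le\E\|\theta_T\|^2\le N\gamma\sigma^2/(2-\gamma)$, which gives both bounds.
\end{proof}

\begin{proof}[Proof of the upper bound on the bias]
Let $b_1,\dots,b_T$ be independent Bernoulli$(\gamma)$ variables, independent of the features.
Let $\tilde\theta_t$ be the noiseless run that takes a step of size $1$ when $b_t=1$, and no step otherwise.
Let $\tilde e_t$ be its error at time $t$.
Since $b_t$ is independent of $\tilde\theta_{t-1}$, induction shows that $\theta_t$ is the average of $\tilde\theta_t$ over $b$.
By Jensen's inequality and the same independence,
\[
\mathrm{Bias}\le\E\sum_t\tilde e_t^{\,2}=k\,\E\sum_tb_t\,\tilde e_t^{\,2}.
\]
Given $b$, the last sum is the error of the full-step algorithm on the thinned sequence, so Theorem~\ref{main}(a) applies to it.
Take a cache attaining $\OPT_{h,k}$, with $F$ requests not held and $\Lambda$ loads, and restrict it to the kept times.
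It makes at most $\Lambda$ loads and fails to hold $\gamma F$ requests on average.
Since $k(\gamma F+\Lambda)=\OPT_{h,k}$, the bound follows.
\end{proof}

\begin{proof}[Proof of the lower bound on the bias]
Put $m=\lfloor k/16\rfloor$ and $n=m+1$.
Then $\gamma m\le1/16<\gamma n\le17/16$.
Let $M=C_0N$, for a large absolute integer $C_0$ fixed in Step 2.

\emph{Step 1: a cache.}
Cut time into blocks from left to right.
Call a request \emph{early} if it is among the first $n$ requests for its pattern in the current block.
End the block once it has $2Mn$ early requests.
Let $R$ be the total number of early requests.
Consider the cache that loads a pattern after its $n$th request in a block, and empties when the block ends.
It needs at most $2M$ slots, so
\[
\OPT_{2M,k}\le R+kR/n\le17R .
\]
Call an early request \emph{cold} if it is in the first block, or comes after the first $Mn$ early requests of its block.
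With $P\ge2$ blocks, at least $PMn$ early requests are cold and at most $(P-1)Mn$ are not.
So at least $R/2$ requests are cold, and this also holds with one block.

\emph{Step 2: the weights contract before a cold request.}
Take a cold request for $i$ at time $t$.
Let $s$ be the time of the $n$th most recent request for $i$ before $t$, or $0$ if there is none.
The interval $W=(s,t)$ contains at most $m$ requests for $i$.
Since $t$ is early, $s$ precedes its block.
In particular $s=0$ if $t$ is in the first block.
Let $\Pi$ be the ordered product of $I-\gamma\phi_{i_\tau}\phi_{i_\tau}^\top$ over $\tau\in W$.
We claim that, outside the first block, $\|\Pi\|^2\le1/3$ with probability at least $1/2$.

Thin $W$ by Bernoulli$(\gamma)$ variables as above, and let $\tilde\Pi$ be the product of the kept projections.
Then $\Pi$ is the average of $\tilde\Pi$ over the thinning, so $\E\|\Pi\|^2\le\E\|\tilde\Pi\|^2$.
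The interval $W$ contains the first $Mn$ early requests of the block.
A pattern with $r\le n$ of these is kept with probability at least $1-e^{-\gamma r}\ge\gamma r/2$.
The number of distinct patterns kept is thus a sum of independent indicators with mean at least $M/32$.
By Chebyshev's inequality, it is at least $D=\lceil M/64\rceil$ except with probability $128/M$.
Lemma~\ref{compare} gives
\[
\E\|\Pi\|^2\le\frac{128}{M}+\E\frac{1}{1+\lambda_N(S_D)} .
\]
The vectors $\sqrt N\zeta_j$ are isotropic and uniformly sub-Gaussian.
By \citet[Theorems 3.4.6 and 4.6.1]{vershynin}, $\sqrt{N\lambda_N(S_D)}\ge\sqrt D-C_1(\sqrt N+3)$ with probability at least $1-2e^{-9}$, for an absolute $C_1$.
For $C_0$ large enough we get $\E\|\Pi\|^2\le1/6$.
Markov's inequality proves the claim.

\emph{Step 3: each cold request forces an error.}
Work in run $i$.
Let $e_W$ be its vector of errors on $W$.
By linearity, split the run after time $s$ into two parts.
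The first starts at $\theta_s$ and has all values zero.
The second starts at $0$ and has the values of run $i$.
Write $e_W=e'+e''$ accordingly.

In the second part, only requests for $i$ can increase the norm of the weights, each by at most $\gamma$.
So its weights at time $t-1$ have norm at most $\gamma m$.
Summing \eqref{energy1} and applying Cauchy--Schwarz gives $\|e''\|\le2\sqrt m$.
In the first part, \eqref{energy2} gives $\|\theta_s\|^2-\|\Pi\theta_s\|^2\le2\gamma\|e'\|^2$.

Suppose that $s=0$ or $\|\Pi\|^2\le1/3$.
In either case $\|\Pi\theta_s\|^2\le\gamma\|e'\|^2$.
Therefore
\[
1=e^{(i)}_t+\ip{\theta_{t-1}}{\phi_i}\le\big|e^{(i)}_t\big|+\sqrt\gamma\,\big(\|e_W\|+2\sqrt m\big)+\gamma m .
\]
It follows that $|e^{(i)}_t|+\sqrt\gamma\,\|e_W\|\ge7/16$, and so $(e^{(i)}_t)^2+\gamma\|e_W\|^2\ge1/11$.
By Step 2, the left side has mean at least $1/22$ for every cold request.

\emph{Step 4: summing.}
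For a fixed $i$, each time lies in the interval $W$ of at most $n$ requests for $i$.
Summing over all cold requests and using \eqref{split},
\[
(1+\gamma n)\,\mathrm{Bias}\ \ge\ \frac{R}{44}\ \ge\ \frac{\OPT_{2M,k}}{17\cdot44}.
\]
Since $1+\gamma n\le33/16$ and $\OPT_{h,k}$ is nonincreasing in $h$, the bound holds with $C=\max(2C_0,1600)$.
\end{proof}

\end{document}
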